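# The Capacity of Gating to Linear Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output gating multiplies the output of one neuron by that of another. More generally, one can combine $k$ linear threshold gates of the same $n$ inputs through a Boolean operator $B$. The Composition Theorem of Baldi and Vershynin, together with the best count of single gates, locates the capacity of this circuit within about $2k(k-1)n$ bits. We close this gap to $o(n)$ for every fixed irreducible $B$. The capacity is $k(n^2-\log_2 n!)+n\log_2\gamma(B)+o(n)$, where $\gamma(B)$ is the value of a Gaussian surface area problem. For products of $-/+$ gates we reduce the error to $o(1)$, and we show that every other operator loses a linear number of bits. For two $0/1$ gates we solve the variational problem and find a loss of about $1.1766\,n$ bits.

*"My experience is what I agree to attend to."* William James (1890).

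## 1. Introduction

When one neuron gates another, how much of the information in their weights can be seen at the output? The answer ought to depend on the gating operation. A $0/1$ gate that is off hides its partner completely, whereas a $-/+$ gate never hides anything.

Baldi and Vershynin [2] identified gating as a basic component of attention and measured it by cardinal capacity, the logarithm of the number of functions a circuit can compute. They proved that two linear threshold gates have capacity $2n^2(1+o(1))$ in either encoding. Their Composition Theorem extends this to any operator that depends on all of its arguments, with bounds that are the same for all such operators.

Here we determine how the capacity depends on the operator. In Section 2 we review the definitions and the known estimates. In Section 3 we state the results, first for two gates and then for any fixed number, and we evaluate the constant that appears in them. Section 4 concludes. The counting proofs occupy the three appendices, Sections 5–7.

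## 2. Cardinal Capacity: Definitions and Known Results

### 2.1. Gates and their compositions

Let $Q=\{-1,1\}^n$. A *form* is a function $w(x)=w_0+\sum_i w_ix_i$, with *bias* $w_0$ and *weights* $w_1,\dots,w_n$. We write $|w|$ for the Euclidean norm of its $n+1$ coefficients. A linear threshold gate is a function $\operatorname{sgn}w$ on $Q$, where $\operatorname{sgn}0=1$. The class of these gates is $\mathcal T(n)$.

An operator $B:\{-1,1\}^k\to\{-1,1\}$ is *irreducible* if it depends on every argument. Put
$$\mathcal T_B(n)=\{B(f_1,\dots,f_k):f_j\in\mathcal T(n)\},\qquad \Lambda_n=2^{n^2}/n!.$$
The capacity of a class $\mathcal A$ is $C(\mathcal A)=\log_2|\mathcal A|$. Throughout, $k\ge2$ and $B$ are fixed and $n\to\infty$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 2.2. Single gates

The classical bound for hyperplane arrangements [4] gives
$$|\mathcal T(n)|\le2\sum_{i\le n}\binom{2^n-1}{i}=(2+o(1))\Lambda_n. \tag{2.1}$$
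Zuev [16] proved that $C(\mathcal T(n))\sim n^2$. Kahn, Komlós and Szemerédi [7] determined this capacity up to $O(n)$, and Xie [14] recently showed that (2.1) is an asymptotic equality. For polynomial gates, see Anthony [1].

### 2.3. Several gates

For linear gates and irreducible $B$, the Composition Theorem of [2] reads
$$|\mathcal T(n-k+1)|^k\le|\mathcal T_B(n)|\le|\mathcal T(n)|^k.$$
Its proof uses the multiplexing method of [3]. Inserting Xie's theorem gives the best previous estimate known to us:
$$\Lambda_n^k\,\big(4^{-k(k-1)}+o(1)\big)^n\le|\mathcal T_B(n)|\le(2^k+o(1))\Lambda_n^k. \tag{2.2}$$
Conjunctions of two gates have also been counted in a different regime, on large planar grids [15].

## 3. Capacity of Gated and Composed Units

### 3.1. Two gates

**Theorem 3.1.** *The capacity of a linear threshold gate whose output is gated by a second linear threshold gate equals*
$$2(n^2-\log_2n!)+o(1)\qquad\text{in the }-/+\text{ encoding},$$
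$$2(n^2-\log_2n!)-\alpha n+o(n)\qquad\text{in the }0/1\text{ encoding},$$
*where $\alpha>0$ is defined by*
$$2^{-\alpha}=\max_{\tau>0,\ a\in\mathbb R}\ \frac{2\tau}{1+\tau^2}\,e^{-a^2}\,\Phi(\tau a)^2. \tag{3.1}$$

Numerically, the maximum is about $0.4424$, at $\tau\approx1.914$ and $a\approx0.534$, so $\alpha\approx1.1766$. The theorem is a special case of the three statements that follow.

### 3.2. Any number of gates

Call $s\in\{-1,1\}^k$ *$j$-pivotal* if flipping $s_j$ changes $B(s)$. Let
$$\Pi_j=\{z\in\mathbb R^k:\ z_j=0,\text{ and for some $j$-pivotal }s,\ s_iz_i>0\text{ for all }i\ne j\}.$$
If $B$ is irreducible, this is a nonempty open part of the hyperplane $\{z_j=0\}$.

A *profile* is a pair $(H,\Sigma)$, where $H:\mathbb R^h\to\mathbb R^k$ is affine for some $h\ge0$ and $\Sigma$ is a positive definite $k\times k$ matrix. Let $p$ be the density of $Z=H(y)+\xi$, where $y$ is uniform on $\{-1,1\}^h$ and $\xi\sim N(0,\Sigma)$ is independent of $y$. Using $(k-1)$-dimensional Lebesgue measure on $\Pi_j$, define
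$$p_j=\int_{\Pi_j}p,\qquad J(H,\Sigma)=\sqrt{\det(2\pi\Sigma)}\ \prod_{j=1}^kp_j,\qquad \gamma(B)=\sup_{(H,\Sigma)}J(H,\Sigma).$$
Rescaling a coordinate of $Z$ by a positive factor leaves $J$ unchanged. We may therefore assume that $\Sigma$ has unit diagonal whenever convenient.

**Theorem 3.2 (Sharp composition).** *For every irreducible $B$,*
$$|\mathcal T_B(n)|=\Lambda_n^k\,\big(\gamma(B)+o(1)\big)^n.$$

**Theorem 3.3 (Products).** *If $B(z)=z_1\cdots z_k$, then $|\mathcal T_B(n)|=(2/k!+o(1))\Lambda_n^k$.*

The complete proofs are in the appendices. Informally, gate $j$ is pinned down by $n$ points near its hyperplane at which it is pivotal. The number $p_j$ measures the supply of such points, and the determinant measures the volume of weight vectors with the prescribed angles.

### 3.3. The constant $\gamma(B)$

Let $\operatorname{Inf}_j(B)$ be the fraction of sign vectors that are $j$-pivotal.

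**Proposition 3.4.** *Let $B$ be irreducible.*

*(a) We have $0<\prod_j\operatorname{Inf}_j(B)\le\gamma(B)\le1$. Moreover, $\gamma(B)=1$ if and only if $B=\pm z_1\cdots z_k$.*

*(b) For $k=2$, the constant $\gamma(\mathrm{AND})$ equals the maximum in (3.1).*

*Proof.* (a) The profile $(0,I)$ gives the lower bound. If $\Sigma$ has unit diagonal, then $\det\Sigma\le1$ and
$$\sqrt{2\pi}\,p_j\le\mathbb E e^{-H_j(y)^2/2}\le1,$$
so $J\le1$. If $J\to1$ along a sequence of such profiles, these inequalities force $\Sigma\to I$ and $H(y)\to0$ in probability. Then $J\to\prod_j\operatorname{Inf}_j(B)$. Hence $\gamma(B)=1$ exactly when all influences are $1$, that is, when $B=\pm z_1\cdots z_k$.

(b) Let $\Sigma$ have unit diagonal and correlation $\varrho$, and put $\tau=\sqrt{(1-\varrho)/(1+\varrho)}$. For a constant map $H=(a_1,a_2)$, the sum $p_1+p_2$ equals
$$P(a_1,a_2)=\phi(a_1)\Phi(s_1)+\phi(a_2)\Phi(s_2),\qquad s_1=\frac{a_2-\varrho a_1}{\sqrt{1-\varrho^2}},\quad s_2=\frac{a_1-\varrho a_2}{\sqrt{1-\varrho^2}}.$$
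For general $H$ it is an average of values of $P$. Therefore
$$J\le2\pi\sqrt{1-\varrho^2}\,\big(\tfrac12\sup P\big)^2. \tag{3.2}$$

We claim that $\sup P$ is attained on the diagonal. At infinity, $\limsup P\le\phi(0)=P(0,0)$, so it suffices to examine critical points. Let $\lambda=\phi/\Phi$. Since $\phi(a_1)\phi(s_1)=\phi(a_2)\phi(s_2)$,
$$\partial_jP=\phi(a_j)\phi(s_j)\big(\tau-a_j/\lambda(s_j)\big).$$
At a critical point $a_j=\tau\lambda(s_j)$, and so
$$s_1-s_2=(a_2-a_1)/\tau=\lambda(s_2)-\lambda(s_1).$$
The function $s+\lambda(s)$ is the derivative of the strictly convex function $\log\int_0^\infty e^{st-t^2/2}dt$, so it is injective. Thus $s_1=s_2$ and $a_1=a_2$.

For $H=(a,a)$ we have $p_1=p_2=\phi(a)\Phi(\tau a)$, so (3.2) is attained. Finally, $\sqrt{1-\varrho^2}=2\tau/(1+\tau^2)$. ∎

*Remark 3.5.* Negating inputs or the output of $B$ does not change $|\mathcal T_B(n)|$. Theorem 3.1 therefore covers all ten irreducible binary operators.

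*Remark 3.6.* For the conjunction of $k$ gates, $\gamma^{1/k}$ has order $\sqrt{\log k}/k$. For the lower bound, take $\Sigma=I$ and $H=(a,\dots,a)$ with $\Phi(a)=1-1/k$. For the upper bound, note that with unit diagonal $\sum_jp_j$ is an average of Gaussian surface areas of intersections of $k$ halfspaces. These are $O(\sqrt{\log k})$ by Nazarov's bound [8], and the arithmetic–geometric mean inequality applies.

## 4. Conclusion

The operator that combines $k$ linear threshold gates first affects their capacity at order $n$, where it contributes exactly $n\log_2\gamma(B)$. Up to sign, multiplication of $-/+$ outputs is the only operator that loses nothing at this order.

These results concern a fixed number of linear gates. The Composition Theorem of [2] also covers polynomial gates, and we do not improve it in that case. Finding the corresponding constants for higher degrees remains open.

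## 5. Appendix: Proof of the Upper Bound in Theorem 3.2

The argument is a discrete version of a Kac–Rice computation. The separation of large and small weights is in the spirit of Servedio's critical index [11].

In this section, $h=\lceil\log\log n\rceil$ and $m=n-\lceil\sqrt n\rceil$. The *head* of a form consists of its $h$ weights of largest modulus, and the *tail* consists of its other weights. A tuple of forms $W=(w_1,\dots,w_k)$ is *normalized* if every tail has norm $1$. Fix a vector $\ell\in\mathbb R^n$ outside the span of any $n-1$ elements of $Q\cup\{e_1,\dots,e_n\}$.

Let $X_{ji}$, for $j\le k$ and $i\le m$, be independent uniform points of $Q$. Let $\mathcal E$ be the event that some normalized $W$ satisfies $\operatorname{dist}(W(X_{ji}),\Pi_j)\le k/n$ for all $j,i$.

**Lemma 5.1.** *For some $c>0$, we have $|\mathcal T_B(n)|\le\Lambda_n^k\big(e^{o(n)}\mathbb P(\mathcal E)+e^{-cn^{3/2}}\big)$.*

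*Proof.* Choose $R,\varepsilon>0$, depending on $n$, so that every $F\in\mathcal T_B(n)$ has a representation with biases $b_j=\pm1$, weights in $[-R,R]$, and $|w_j|\ge\varepsilon$ on $Q$.

Fix $F$ and these biases. Consider all $W$ with the same biases and with weights in $[-R,R]$ such that, at every $x$, the signs of those $w_j(x)$ with $|w_j(x)|\ge\varepsilon$ force $B$ to equal $F(x)$. This set is nonempty and compact, and each of its members determines $F$. Take a member that minimizes $\sum_j\langle\ell,w_j\rangle$, where the inner product involves only the weights.

For each $x$, choose an index set $K(x)$ that is minimal subject to two conditions: the signs of $w_j(x)$ for $j\in K(x)$ force the value $F(x)$, and
$$\{j:|w_j(x)|>\varepsilon\}\subseteq K(x)\subseteq\{j:|w_j(x)|\ge\varepsilon\}.$$
Then $w_j$ minimizes $\langle\ell,w\rangle$ subject to the box constraints and to $\operatorname{sgn}(w_j(x))\,w(x)\ge\varepsilon$ for all $x$ with $j\in K(x)$.

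By linear programming duality, $\ell$ is a positive combination of linearly independent inward normals of tight constraints. By the choice of $\ell$, there are exactly $n$ of them. Let $D_j\subset Q\cup\{e_1,\dots,e_n\}$ be the set of points $x$ and vectors $e_i$ that label these constraints. Expanding $\ell$ in the basis $D_j$ recovers the signs of the constraints, and hence recovers $w_j$ from $b_j$. So $(b_j,D_j)_{j\le k}$ determines $F$.

If $x\in D_j\cap Q$, then $|w_j(x)|=\varepsilon$ and $j$ cannot be removed from $K(x)$. Consequently,
$$\text{some $j$-pivotal $s$ has } s_i=\operatorname{sgn}w_i(x)\text{ whenever }|w_i(x)|>\varepsilon. \tag{5.1}$$

We discard two kinds of functions. First, those for which some $D_j$ has fewer than $m$ points of $Q$ number at most $\Lambda_n^{k-1}2^{nm+O(n)}$.

Second, suppose the tail of some $w_j$ has norm below $n\varepsilon$. Round the tail to multiples of $\varepsilon/(4n)$. Truncate the $2^h$ values of the rest of $w_j$ to $[-n^2\varepsilon,n^2\varepsilon]$, and round them to multiples of $\varepsilon/4$. This preserves the sign of $w_j$ wherever $|w_j|\ge\varepsilon$, and it has $e^{O(n\log n)}$ possible outcomes. By (2.1), at most $\Lambda_n^{k-1}e^{O(n\log n)}$ functions are of this kind. Together the two kinds number at most $\Lambda_n^ke^{-cn^{3/2}}$.

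For each remaining $F$, the sets $D_j$ can be ordered in at least $m!^k$ ways with $m$ cube points first. Dividing each form by the norm of its tail and using (5.1), we see that these initial points form an outcome in $\mathcal E$. The remaining functions therefore number at most
$$2^k\,2^{knm}\,\mathbb P(\mathcal E)\,(2^n+n)^{k(n-m)}/m!^k=\Lambda_n^ke^{o(n)}\mathbb P(\mathcal E).\qquad∎$$

Next we smooth the constraints. For fixed $\eta\in(0,1)$, define the bounded Lipschitz functions
$$\psi_j(z)=\eta^{-1}\phi(z_j/\eta)\,e^{-d_j(z)^2/\sqrt\eta},\qquad d_j(z)=\operatorname{dist}(z-z_je_j,\Pi_j).$$
Given a set $I$ of $kh$ coordinates, write $x=(y,x')$, where $y$ is indexed by $I$ and $x'$ has length $n'=n-kh$. For any function $H$ of $y$ and any $k\times n'$ matrix $U$, put
$$J_\eta(H,U)=\sqrt{\det(2\pi UU^{\mathsf T})}\ \prod_j\mathbb E\,\psi_j(H(y)+Ux').$$
Call a $k\times n'$ matrix *small* if its rows have norm at most $1/2$ and its entries have modulus at most $n^{-1/3}$.

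**Lemma 5.2.** *Let $\theta>0$, let $\eta$ be sufficiently small, and then let $n$ be sufficiently large. If $W(x)=H(y)+Ux'$ is normalized, $I$ contains all its heads, and $\Gamma$ is small, then $J_\eta(H,U+\Gamma)\le\gamma(B)+\theta$.*

*Proof.* The matrix $\Sigma=(U+\Gamma)(U+\Gamma)^{\mathsf T}$ is bounded, and $\psi_j\le1/\eta$.

Suppose all weights in the head of some $w_j$ exceed $h^{-1/4}$ in modulus. By the Erdős–Littlewood–Offord inequality [5], the perturbed form falls in any unit interval with probability $O(h^{-1/4})$. Then $\mathbb E\psi_j=o(1)$, and we are done.

Otherwise every perturbed tail has entries $o(1)$ and norm in $[1/2,3/2]$. The central limit theorem gives $\mathbb E\psi_j\le2\phi(0)+o(1)\le1$. We may thus assume that $\det(2\pi\Sigma)\ge\theta^2$, which confines $\Sigma$ to a compact set of positive definite matrices.

By the central limit theorem again, replacing $(U+\Gamma)x'$ with $\xi\sim N(0,\Sigma)$ changes each expectation by $o(1)$, uniformly in the shift $H(y)$. As $\eta\to0$, the quantity $\mathbb E\psi_j(a+\xi)$ tends to the integral of the density of $a+\xi$ over $\Pi_j$. This convergence is uniform in $a$ and $\Sigma$. Indeed, these densities are uniformly Lipschitz as maps from $z_j$ to $L^1(\mathbb R^{k-1})$, and $e^{-d_j^2/\sqrt\eta}$ differs from the indicator of $\Pi_j+\mathbb Re_j$ by at most $\sum_{i\ne j}e^{-z_i^2/\sqrt\eta}$. Hence $J_\eta(H,U+\Gamma)\le J(H,\Sigma)+\theta$. ∎

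**Lemma 5.3.** *If the $m$ rows of $A$ are i.i.d. with any distribution on $\{-1,1\}^{n'}$, where $m\le n'\le n$, then*
$$\mathbb E\det(A^{\mathsf T}A+\eta nI)\le n!\,e^{2\sqrt\eta\,n}.$$

*Proof.* Let $S$ be the second moment matrix of a row, and let $\sigma_t$ denote the sum of the principal minors of order $t$. The Cauchy–Binet formula gives $\mathbb E\sigma_t(A^{\mathsf T}A)=t!\binom mt\sigma_t(S)$. Since $\operatorname{tr}S=n'$, Maclaurin's inequality gives $\sigma_t(S)\le\binom{n'}t$. Summing over $s=n'-t$, the expected determinant is at most
$$\sum_s(\eta n)^s\,\frac{n'!}{s!}\binom{n'}s\le n!\sum_s\frac{(\eta n^2)^s}{s!^2}\le n!\,e^{2\sqrt\eta\,n}.\qquad∎$$

*Proof of the upper bound.* Suppose $\mathcal E$ occurs with witness $W=H(y)+Ux'$, where $I$ contains all heads. Obtain $\bar H$ by truncating the values of $H$ to $[-n,n]$ and rounding to multiples of $1/n$. There are $e^{o(n)}$ possible pairs $(I,\bar H)$.

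Let $U'$ have rows of norm at most $2$, and let $z=H(y)+U'x'$. Replacing $H$ with $\bar H$ either moves a coordinate of $z$ by at most $1/n$, or keeps its sign while its modulus stays above $n/2$. So $\min(|z_j|,n/2)$ and $\min(d_j(z),n/2)$ change by $O(1/n)$, and $\psi_j(z)$ changes by $o(1)$. By Lemma 5.2, for every small $\Gamma$ the matrix $U+\Gamma$ lies in
$$\Omega(I,\bar H)=\{U':\text{the rows have norm at most }2,\ J_\eta(\bar H,U')\le\gamma(B)+2\theta\}.$$

Write $X_{ji}=(y_{ji},x'_{ji})$ and $z^{ji}(U')=\bar H(y_{ji})+U'x'_{ji}$. Let $A_j$ have rows $x'_{ji}$, and set $M_j=A_j^{\mathsf T}A_j+\eta nI$. Draw $\Gamma$ with independent rows $\Gamma_j\sim N(0,\eta^2M_j^{-1})$. These covariances are at most $(\eta/n)I$. By Markov's inequality and Gaussian tail bounds, with probability at least $1/2$ the matrix $\Gamma$ is small and
$$\sum_{j,i}d_j\big(z^{ji}(U+\Gamma)\big)^2=O(\eta n).$$

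The density of $\Gamma_j$ is at most
$$e^{o(n)}\sqrt{\det M_j}\ \prod_i\eta^{-1}\phi\big(\langle\Gamma_j,x'_{ji}\rangle/\eta\big).$$
The $j$th coordinate of $z^{ji}(U)$ is $O(1/n)$. For small $\Gamma$, we may therefore replace $\langle\Gamma_j,x'_{ji}\rangle$ with the $j$th coordinate of $z^{ji}(U+\Gamma)$ at a total cost of $e^{o(n)}$. Integrating the density over the event of probability $1/2$ gives
$$\mathbf 1_{\mathcal E}\le e^{O(\sqrt\eta\,n)}\sum_{I,\bar H}\int_{\Omega(I,\bar H)}\prod_j\Big[\sqrt{\det M_j}\ \prod_i\psi_j(z^{ji}(U'))\Big]dU'.$$

Take expectations. For fixed $U'$, reweight the points $X_{ji}$ by $\psi_j$, and apply the Cauchy–Schwarz inequality and Lemma 5.3 to the reweighted rows. This yields
$$\mathbb P(\mathcal E)\le e^{O(\sqrt\eta\,n)}\,n!^{k/2}\max_{I,\bar H}\int_{\Omega(I,\bar H)}\prod_j\big(\mathbb E\psi_j(\bar H(y)+U'x')\big)^m\,dU'.$$

Split $\Omega$ into $n^{O(1)}$ pieces, on each of which $0\preceq\Sigma'-U'U'^{\mathsf T}\preceq I/n$ for a fixed positive definite $\Sigma'$. On such a piece, the density of a matrix with independent $N(0,\Sigma'/n')$ columns is at least $\det(2\pi e\Sigma'/n')^{-n'/2}$. So the piece has volume at most $\det(2\pi e\Sigma'/n')^{n'/2}$. On it we also have $\sqrt{\det(2\pi\Sigma')}\prod_j\mathbb E\psi_j\le\gamma(B)+3\theta$.

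The integral is thus at most $(e/n)^{kn/2}(\gamma(B)+3\theta)^ne^{o(n)}$, and Stirling's formula gives
$$\mathbb P(\mathcal E)\le e^{O(\sqrt\eta\,n)}(\gamma(B)+3\theta)^n.$$
Since $\eta$ and $\theta$ can be arbitrarily small, Lemma 5.1 completes the proof. ∎

## 6. Appendix: Proof of the Lower Bound in Theorem 3.2

As in Zuev's method [16], we build gates from hyperplanes spanned by cube points. We must also arrange that these points are pivotal, and that the gates can be recovered from their composition.

### 6.1. Regular weights

Fix a profile $(H,\Sigma)$ with unit diagonal. Now $h$ is the fixed number of arguments of $H$, and $x=(y,x')$ with $y$ the first $h$ coordinates. Write $W(x)=H_W(y)+Gx'$. Sets $\mathcal W_n$ of tuples form a *regular family* if, uniformly over $W\in\mathcal W_n$,
$$H_W\to H,\qquad GG^{\mathsf T}\to\Sigma,\qquad\max_{j,i}|G_{ji}|\to0,$$
and if for some $c>0$ and every $j$,
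$$\sum_i\sin^2(tG_{ji})\ge c\min(t^2,n)\qquad\text{for }|t|\le n^{11}. \tag{6.1}$$
We argue along arbitrary sequences $W\in\mathcal W_n$, so the resulting estimates are uniform over the family. The first lemma is a local limit theorem, proved by the classical Fourier method (compare [12]).

**Lemma 6.1.** *Fix $j$. Let $W\in\mathcal W_n$, let $u=(u_1,\dots,u_q)$ be a fixed number of forms of bounded norm, and let $\varepsilon\to0$ with $\varepsilon\ge n^{-10}$. Along a subsequence, there is a finite measure $\nu$ on $\{z_j=0\}\times\mathbb R^q$ such that, for every bounded interval $L$,*
$$\varepsilon^{-1}\,\mathbb P\{w_j(x)\in\varepsilon L,\ (W(x),u(x))\in\cdot\,\}\to|L|\,\nu\quad\text{weakly}.$$
*The first marginal of $\nu$ has density $p$. If $\operatorname{dist}(u_l,\mathbb Rw_j)$ is bounded away from zero, then $\nu\{(z,v):z\in\Pi_j,\ v_l\ne0\}>0$.*

*Proof.* Write $u(x)=a(y)+\beta Gx'+Vx'$ with $VG^{\mathsf T}=0$. Along a subsequence, $a$ and $\beta$ converge, and $Vx'$ converges in law to a symmetric vector $\zeta$. We keep the letters $a,\beta$ for the limits. Fourth moments are bounded, so $\mathbb E\zeta_l^2=\lim|V_l|^2$, where $V_l$ is row $l$ of $V$.

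Put $\theta^2=\max|G_{ji}|$. Only $O(\theta^{-2})$ columns of $V$ have norm above $\theta$, and $G$ has norm $O(\theta)$ on those columns. On the other columns the central limit theorem applies, with cross-covariance $o(1)$. Hence $Gx'$ and $Vx'$ are asymptotically independent, and
$$Y:=(W(x),u(x))\ \longrightarrow\ Y_\infty:=(H(y)+\xi,\ a(y)+\beta\xi+\zeta)$$
in law, with $y,\xi,\zeta$ independent. With $\phi_\Sigma$ the density of $\xi$, define
$$\int f\,d\nu=\mathbb E_{y,\zeta}\int_{z_j=0}f\big(z,\ a(y)+\beta(z-H(y))+\zeta\big)\,\phi_\Sigma(z-H(y))\,dz.$$

Let $\chi$ be continuous and integrable, with compactly supported Fourier transform. For fixed $\omega$,
$$\varepsilon^{-1}\mathbb E\big[\chi(w_j(x)/\varepsilon)e^{i\langle\omega,Y\rangle}\big]=\frac1{2\pi}\int\hat\chi(\varepsilon t)\,\mathbb Ee^{itw_j(x)+i\langle\omega,Y\rangle}\,dt.$$
Use $|\cos b|\le e^{-(\sin^2b)/2}$ and $\sin^2(b+b')\ge\frac12\sin^2b-b'^2$. By (6.1), the last expectation has modulus at most $C_\omega e^{-c\min(t^2,n)/4}$ throughout the range of integration. The part $|t|>\sqrt n$ is negligible. On the rest, dominated convergence and Fourier inversion give the limit $(\int\chi)\int e^{i\langle\omega,\cdot\rangle}d\nu$.

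The indicator of $L$ lies between two such functions $\chi_-\le\chi_+$ with $\int(\chi_+-\chi_-)$ arbitrarily small (Selberg's functions). The case $\omega=0$ controls the error, so the same limit holds for $\chi=\mathbf 1_L$. Lévy's continuity theorem gives weak convergence.

Finally, suppose that $v_l=0$ for $\nu$-almost all $(z,v)$ with $z\in\Pi_j$. Then $\zeta_l$ is constant, so $V_l\to0$. For every $y$, the affine function $a_l(y)+\beta_l(z-H(y))$ vanishes on an open part of $\{z_j=0\}$. Thus $\beta_l=\lambda e_j$ and $a_l=\lambda H_j$ for some $\lambda$, which means $u_l-\lambda w_j\to0$. ∎

Define the pivotal slab
$$S_j(W)=\{x\in Q:\ |w_j(x)|\le n^{-10},\ |w_i(x)|\ge n^{-2}\ (i\ne j),\ \operatorname{sgn}W(x)\text{ is $j$-pivotal}\}.$$
Lemma 6.1 gives
$$|S_j(W)|=(2p_j+o(1))\,n^{-10}\,2^n. \tag{6.2}$$
If $H_j(0)\ne0$, unit forms with zero bias stay away from the line $\mathbb Rw_j$. The last assertion of the lemma, applied to a sequence of putative counterexamples, then gives $c_0>0$ such that for large $n$,
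$$|\{x\in S_j(W):|\langle u,x\rangle|\ge c_0\}|\ge c_0|S_j(W)|\quad\text{for all unit }u\in\mathbb R^n. \tag{6.3}$$

### 6.2. Recovering the gates

Say that $W$ *fits* $F$ if $F(x)=B(\operatorname{sgn}W(x))$ whenever $\min_j|w_j(x)|\ge n^{-5}$.

**Lemma 6.2.** *Let $W,W'\in\mathcal W_n$ fit the same function.*

*(a) We have $G'=PG+o(1)$ for some signed permutation matrix $P$.*

*(b) If $G'=G+o(1)$, then for large $n$ and all $j$ we have $|w_j-\lambda_jw_j'|\le n^{-4}$, where $\lambda_j=|w_j|/|w'_j|\to1$.*

*Proof.* (a) Along a subsequence, the Gram matrix of the rows of $G$ and $G'$ converges to that of unit vectors $g_1,\dots,g_k,g_1',\dots,g_k'\in\mathbb R^{2k}$. Fix $y$ and put $a=H(y)$. By the central limit theorem, the two functions
$$v\mapsto B\big((\operatorname{sgn}(a_j+\langle g_j,v\rangle))_j\big),\qquad v\mapsto B\big((\operatorname{sgn}(a_j+\langle g'_j,v\rangle))_j\big)$$
agree almost everywhere. The $g_j$ are linearly independent and $B$ is irreducible, so the first function jumps across an open part of each of its $k$ hyperplanes. Each of these must then be a hyperplane of the second function. So the $g'_j$ are the $g_j$ up to order and signs.

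(b) Let $\varepsilon=\max_i|w_i-\lambda_iw'_i|=o(1)$. Suppose that along a subsequence $\varepsilon>n^{-4}$, with the maximum attained at $j$. Put $u_i=(\lambda_iw'_i-w_i)/\varepsilon$. Then $|u_j|=1$ and $\langle u_j,w_j\rangle=-\varepsilon/2\to0$.

Lemma 6.1 provides $\delta>0$, a sign $\sigma$, and, for infinitely many $n$, a point $x$ such that $\operatorname{sgn}W(x)$ is $j$-pivotal and
$$-2\delta\varepsilon\le\sigma w_j(x)\le-\delta\varepsilon,\qquad\sigma u_j(x)>3\delta,\qquad|w_i(x)|>\delta,\quad|u_i(x)|<1/\delta\quad(i\ne j).$$
The vectors $W(x)$ and $W'(x)$ then differ in sign in coordinate $j$ only, and all their coordinates exceed $n^{-5}$ in modulus. So $W$ and $W'$ cannot fit the same function. ∎

To pass from approximate weights to exact points, we use the classical device of labelling a region by its lowest vertex. Fix a sign $b$. Let $A$ be invertible with rows $X_1,\dots,X_n\in Q$, and define linear functions $c_i$ by $x=\sum_ic_i(x)X_i$. With $\ell$ as in Section 5, every $c_i(\ell)$ is nonzero. Put $s_i=\operatorname{sgn}c_i(\ell)$ and
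$$v_{A,q}=b\Big(1-\sum_{i\le n}c_i\Big)+\sum_{i\le q}t^is_ic_i,\qquad f_A=\operatorname{sgn}v_{A,n}.$$
Here $t>0$ is so small that, for all $A$, $q$ and $x\in Q$, the polynomial $v_{A,q}(x)$ in $t$ has the sign of its lowest nonzero coefficient, if it has one. Then $f_A(X_i)=s_i$, and $f_Av_{A,q}\ge0$ on $Q$. Moreover, $v_{A,q}$ vanishes at $x\in Q$ exactly when $x$ is in the affine hull of $X_{q+1},\dots,X_n$.

**Lemma 6.3.** *Suppose that $A$ and $A'$ have the same first $q\ge0$ rows, and that $f_A=f_{A'}$ on the rows of both. Then the last $n-q$ rows of $A'$ lie in the affine hull of the last $n-q$ rows of $A$.*

*Proof.* The function $v_{A,q}-v_{A',q}$ is linear. It vanishes on the first $q$ rows, because $s_i=s_i'$ there. Expanding $\ell$ in the rows of $A'$ gives
$$(v_{A,q}-v_{A',q})(\ell)=\sum_{i>q}c_i'(\ell)\,v_{A,q}(X_i').$$
Each term is nonnegative, since $\operatorname{sgn}c'_i(\ell)=f_{A'}(X'_i)=f_A(X'_i)$. Exchanging $A$ and $A'$ shows that the left side is also nonpositive. Hence every term is zero. ∎

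Fix signs $b_1,\dots,b_k$. A tuple $\mathbf A=(A_1,\dots,A_k)$ of invertible $n\times n$ matrices is a *frame* for $W\in\mathcal W_n$ if, for each $j$:

- the bias of $w_j$ is nonzero and has sign $b_j$;
- the rows of $A_j$ lie in $S_j(W)$;
- the form $w_j^*$ that has the same bias as $w_j$ and vanishes on these rows satisfies $|w_j^*-w_j|\le n^{-6}$.

Define $f_{A_j}$ using $b_j$, and put $F_{\mathbf A}=B(f_{A_1},\dots,f_{A_k})$. Since $w_j^*$ is a positive multiple of $v_{A_j,0}$, we have $f_{A_j}=\operatorname{sgn}w_j$ wherever $|w_j|\ge n^{-5}$. In particular, $W$ fits $F_{\mathbf A}$.

**Lemma 6.4.** *Let $\mathbf A,\mathbf A'$ be frames for $W,W'$, with $F_{\mathbf A}=F_{\mathbf A'}$ and $G'=G+o(1)$. For large $n$, we have $f_{A_j}=f_{A_j'}$ on the rows of $A_j$ and of $A'_j$.*

*Proof.* Let $x$ be a row of $A_j$, and let $i\ne j$. Since $|w_i(x)|\ge n^{-2}$, Lemma 6.2(b) gives $f_{A_i}(x)=f_{A'_i}(x)=\operatorname{sgn}w_i(x)$. These signs make $j$ pivotal, so the common output determines the value of gate $j$. The rows of $A_j'$ are treated symmetrically. ∎

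### 6.3. General position

Our frames may be exponentially rare, so we need general position outside a set of probability $e^{-Mn}$, with $M$ arbitrarily large. For $a\in\mathbb R^d$ and $x$ uniform on $\{-1,1\}^d$, put $\mathcal L(a,t)=\sup_b\mathbb P\{|\langle a,x\rangle-b|\le t\}$. We use two published results.

**(KKS)** [7, Corollary 2]. For every $M'$ there are $s,\beta>0$ such that the following holds for large $d$. With probability at least $1-e^{-M'd}$, a uniform $d\times d$ sign matrix has no integer null vector $a$ with more than $s$ nonzero entries and $\mathbb P\{\langle a,x\rangle=0\}>e^{-\beta d}$.

**(T)** (A special case of [13, Corollary 4.3].) Given $\delta,\epsilon'\in(0,1/2)$ and $K'\ge1$, there is $L_0$ such that the following holds for every $M'$ and all large $d$. Let $1\le N\le(1/2+\epsilon')^{-d}$ and $2\le q_i<d$ be integers, and let
$$\mathcal A=\{a\in\mathbb Z^d:\ |a_i|\le q_iN\text{ for all }i,\ |a_i|>N\text{ for }i\le\delta d\}.$$
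If $|\mathcal A|\le(K'N)^d$, then at most $e^{-M'd}|\mathcal A|$ of its elements satisfy $\mathcal L(a,\sqrt d)\ge L_0/N$.

Part (i) of the next lemma follows the method of [7]; see also [14, Lemma 6]. Part (ii) is Tikhomirov's rounding argument [13], which we repeat to obtain the probability bound we need.

**Lemma 6.5.** *For every $M\ge1$ there are integers $r,s$ with the following property. Given $\delta,\epsilon\in(0,1/2)$, for large $n$ at most $e^{-Mn}2^{n^2}$ invertible $n\times n$ sign matrices violate one of these statements.*

*(i) No point of $Q$ is a linear combination of the last $n-r$ rows with more than $s$ nonzero coefficients.*

*(ii) If a unit form vanishes on all rows and has at least $\delta(n+1)$ coefficients of modulus at least $\delta/\sqrt{n+1}$, then it has at most $e^{\epsilon n}$ zeros in $Q$.*

*Proof.* (i) Take the last $n-r$ rows and one extra uniform point as the columns of an $n\times d$ matrix, where $d=n-r+1$. Suppose (i) fails for an invertible matrix. Then with conditional probability at least $2^{-n}$, the new matrix has rank $d-1$ and an integer null vector $a$ with more than $s$ nonzero entries.

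By (KKS), applied to the top $d$ rows, the case $\mathbb P\{\langle a,x\rangle=0\}>e^{-\beta d}$ has probability at most $e^{-M'd}$. In the other case, some $d-1$ rows determine $a$ up to scale, and the remaining $r$ rows annihilate it. This has probability at most $n^re^{-\beta dr}$. Choose $M'$, and then $r$, so that $2^n(e^{-M'd}+n^re^{-\beta dr})\le e^{-2Mn}$.

(ii) Put $d=n+1$. Multiplying the vectors $(1,X_i)$ by independent signs gives a uniform $(d-1)\times d$ sign matrix $D$. For some $K=K(M)$, we have $\|D\|\le K\sqrt d$ outside an event of probability $e^{-2Md}$ [13, Lemma 3.4]. A form $v$ that violates (ii) satisfies $Dv=0$ and $\mathcal L(v,0)>(1/2+2\epsilon')^d$, for some $\epsilon'=\epsilon'(\epsilon)>0$.

By the Erdős–Littlewood–Offord inequality, $\mathcal L(v,t)\le C_\delta t$ for $t\ge d^{-1/2}$. Take $L_0$ from (T) with $K'=30/\delta$, and set $L=\max(C_\delta,24L_0/\delta)$. Let $t$ be the largest integer power of $2$ with $\mathcal L(v,t)>Lt$. Then
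$$Lt<\mathcal L(v,t)\le2Lt,\qquad(1/2+2\epsilon')^d/(2L)\le t<d^{-1/2}.$$

Round the coordinates of $\sqrt d\,v/t$ independently and without bias to adjacent integers, obtaining $a$. For each $x$, the rounding error in $\langle a,x\rangle$ exceeds $2\sqrt d$ in modulus with probability at most $1/16$. Markov's inequality then gives $\mathcal L(a,\sqrt d)\ge Lt/6$ with probability at least $7/8$. By Hoeffding's inequality,
$$\mathbb E_a\mathbb E_x e^{-\langle a,x\rangle^2/d}\le3\,\mathbb E_xe^{-\langle v,x\rangle^2/(4t^2)}=O(Lt).$$
Hence, when $\|D\|\le K\sqrt d$, some rounding satisfies
$$\mathcal L(a,\sqrt d)\ge Lt/6,\qquad\mathbb E_xe^{-\langle a,x\rangle^2/d}\le CLt,\qquad|Da|\le Kd.$$
For a fixed $a$ with the second property, the third has probability at most $e^{K^2d}(CLt)^{d-1}$.

It remains to count the vectors $a$. Put $N=\lfloor\delta/(2t)\rfloor$ and $q_i=2+\lfloor|a_i|/N\rfloor$. At least $\delta d$ entries of $a$ exceed $N$ in modulus, and $|a|\le8N\sqrt d/\delta$. So $q_i<d$ and $\sum_iq_i\le10d/\delta$. The possible $a$ are therefore covered by $2^{d+10d/\delta}$ coordinate permutations of sets $\mathcal A$ as in (T), each of size at most $(K'N)^d$. They also satisfy $\mathcal L(a,\sqrt d)\ge L_0/N$.

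By (T), the probability of a violation with a given $t$ is at most
$$C_1^de^{-M'd}N^dt^{d-1}\le C_2^de^{-M'd},$$
where $C_1,C_2$ do not depend on $M'$. Sum over the $O(d)$ values of $t$ and take $M'$ large. ∎

### 6.4. Counting frames

**Lemma 6.6.** *Fix $s$, and suppose that $H_j(0)\ne0$. Let $W\in\mathcal W_n$, and let $A$ have $n$ independent rows uniform in $S_j(W)$. With probability at least $e^{-o(n)}$,*
$$|\det A|\ge\sqrt{n!}\,e^{-o(n)},\qquad\|A^{-1}\|\le n^3, \tag{6.4}$$
*and every $s$ rows of $A$ display all $2^s$ sign patterns among their columns.*

*Proof.* By (6.2), each row has density at most $n^{11}$ relative to the uniform measure. The condition on patterns therefore fails with probability at most $n^{12s}2^s(1-2^{-s})^n$. This is exponentially small, so it suffices to treat (6.4).

Put $R=\lceil\sqrt n\rceil$. By the Hanson–Wright inequality, the squared distance from a uniform point to a fixed subspace of codimension $q\ge R$ is at least $(1-n^{-1/8})q$, except with probability $2e^{-cn^{1/4}}$. This absorbs the factor $n^{11}$. Apply it to each of the first $n-R$ rows twice: against the span of the preceding rows, and against the span of the other $n-R-1$ rows.

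With probability $1-o(1)$, these rows then span a volume of at least $\sqrt{n!}\,e^{-o(n)}$, and each is at distance at least $1$ from the span of the others. The inverse squares of these distances and of the singular values have the same sum, so the least singular value is at least $n^{-1/2}$. Fix such rows, and let $E$ be their $R$-dimensional orthogonal complement.

Draw $R'=\lceil n^{2/3}\rceil$ further points from $S_j(W)$. Apply (6.3) on a $c_0/(2\sqrt n)$-net of the unit sphere of $E$, which has size $e^{O(R\log n)}$. With probability $1-o(1)$, every unit $u\in E$ has $|\langle u,x\rangle|\ge c_0/2$ at one of these points.

Select the $R$ points whose projections on $E$ span the largest volume. By Cramer's rule, every other projection is a combination of these with coefficients in $[-1,1]$. The selected projections therefore have least singular value at least $c_0/(2R)\ge1/n$. By symmetry, the last $R$ rows of $A$ have this property with probability at least $2^{-R'-1}$.

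In an orthonormal basis adapted to $E^\perp\oplus E$, the matrix $A$ is block triangular. The inverses of its diagonal blocks have norms at most $\sqrt n$ and $n$, and its off-diagonal block has norm at most $n$. Both bounds in (6.4) follow. ∎

*Proof of the lower bound.* It suffices to show that $|\mathcal T_B(n)|\ge\Lambda_n^kJ^ne^{-o(n)}$ for each profile, where $J=J(H,\Sigma)$. By scaling and continuity, we may assume that $\Sigma$ has unit diagonal and that $H_j(0)\ne0$ for all $j$.

*Step 1: random weights.* Give $W$ the biases $H_j(0)$. Draw its first $h$ columns of weights uniformly within $1/n$ of those of $H$, entry by entry. Draw the columns of $G$ independently from $N(0,\Sigma/n)$. Let $\mathcal W_n$ consist of the outcomes such that:

- $\|GG^{\mathsf T}-\Sigma\|\le n^{-1/3}$ and $\max|G_{ji}|\le n^{-1/3}$;
- each row of $G$ has at least $n/2$ entries of modulus at least $0.6/\sqrt n$;
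- (6.1) holds, with a small constant $c$.

This is a regular family, and it has probability $1-o(1)$. Only (6.1) needs comment. For $|t|\le\sqrt n/2$, use the linearly many entries of modulus in $[n^{-1/2},2n^{-1/2}]$. For larger $|t|$, we have $\mathbb E\sin^2(tG_{ji})>1/6$, and Hoeffding's inequality on a grid of polynomial size suffices.

On $\mathcal W_n$, the density of the weights is at most $\det(2\pi e\Sigma/n)^{-n/2}e^{o(n)}$.

*Step 2: many frames.* Fix $M>1+\log(1/J)$, and take $r,s$ from Lemma 6.5. Given $W\in\mathcal W_n$, draw $A_1,\dots,A_k$ independently as in Lemma 6.6. With probability at least $e^{-o(n)}$, they all satisfy its conclusions. They then form a frame for $W$, because $|w_j^*-w_j|\le n^3\sqrt n\,n^{-10}$.

Fix one such tuple $\mathbf A$. The weights of $w_j$ for which $|w_j|\le n^{-10}$ on all rows of $A_j$ fill a volume $(2n^{-10})^n/|\det A_j|$. By (6.2) and (6.4), the probability of producing $\mathbf A$ is at most
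$$e^{o(n)}\det(2\pi e\Sigma/n)^{-n/2}\prod_j\frac{(2n^{-10})^n}{\sqrt{n!}\,(2p_jn^{-10}2^n)^n}=2^{-kn^2}J^{-n}e^{o(n)}.$$
So there are at least $2^{kn^2}J^ne^{-o(n)}$ such tuples.

Fix a small $\epsilon>0$. The forms $w_j^*/|w_j^*|$ satisfy the hypothesis of Lemma 6.5(ii) for some $\delta$ depending on the profile. By the choice of $M$, at least half of our tuples satisfy (i) and (ii) in every component. Call these *good*, and attach one corresponding $W$ to each.

In a good tuple, the affine hull of the last $n-r$ rows of $A_j$ contains no cube point besides these rows. Indeed, by (i), a cube point in the hull has at most $s$ nonzero coefficients $c_i$. The condition on patterns gives $(\sum_i\sigma_ic_i)^2=1$ for all signs $\sigma_i$. This forces $c_ic_l=0$ for $i\ne l$, so the point is a row.

*Step 3: few frames per function.* By Lemma 6.2(a), the good tuples with a given $F_{\mathbf A}$ fall into at most $2^kk!$ classes, within each of which $G'=G+o(1)$.

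Consider one class. By Lemma 6.4 and Lemma 6.3 with $q=0$, the rows of all its $j$th matrices lie in one affine hyperplane. By (ii), there are at most $e^{\epsilon nrk}$ choices for the first $r$ rows of the $k$ matrices. Once these are fixed, Lemma 6.3 with $q=r$ determines the remaining rows up to order. Therefore
$$|\mathcal T_B(n)|\ge\frac{2^{kn^2}J^ne^{-o(n)}}{2^kk!\,e^{\epsilon nrk}\,n!^k}.$$
Since $r$ does not depend on $\epsilon$, letting $\epsilon\to0$ completes the proof. ∎

## 7. Appendix: Proof of Theorem 3.3

A product of $k$ gates is determined by a sign and a multiset of $k$ pairs $\{f,-f\}$. By (2.1), there are at most $(2/k!+o(1))\Lambda_n^k$ products.

For the lower bound, let $A_1,\dots,A_k$ be independent uniform $n\times n$ sign matrices. Let $w_j$ be a unit form with nonnegative bias that vanishes on the rows of $A_j$. After multiplication by independent signs, the vectors $(1,X)$, for $X$ a row of $A_j$, are $n$ independent uniform sign vectors in $\mathbb R^{n+1}$ with normal $w_j$. The following known statements therefore hold with probability $1-o(1)$.

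1. The matrix $A_j$ is invertible with $\|A_j^{-1}\|\le n$ [13, Theorem A]. Hence the bias of $w_j$ is at least $n^{-2}$.
2. The rows of $A_j$ are the only zeros of $w_j$ in $Q$ [14, Theorem 3].
3. All coefficients of $w_j$ have modulus at most $n^{-1/3}$ [9, Theorem 1.4].
4. For an absolute $c>0$, we have $\operatorname{dist}(tw_j,\mathbb Z^{n+1})\ge c\min(|t|,\sqrt n)$ for all $|t|\le e^{cn}$ [10, Theorem 4.3].

The law of $w_j$ is invariant under sign changes of its weights. So property 3 and Chebyshev's inequality give $|\langle w_i,w_j\rangle|\le n^{-1/4}$ for $i\ne j$, with probability $1-o(1)$.

Let $\mathcal W_n$ be the set of all tuples of unit forms with this last property and properties 3 and 4. It is invariant under signed permutations of the forms. It is also a regular family for the profile $(0,I)$ with $h=0$. Indeed, property 4 implies (6.1), because the bias contributes only $o(\min(t^2,n))$.

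For $i\ne j$, the rows of $A_j$ are independent of $w_i$. If $w_i$ satisfies (6.1), Esseen's inequality gives $\mathbb P_x\{|w_i(x)|<n^{-2}\}=O(n^{-2})$. Every sign vector is pivotal for a product. Thus $(1-o(1))2^{kn^2}$ tuples $\mathbf A$ have all the properties above and are frames for their own $W$, with all $b_j=1$.

Suppose two of these tuples satisfy $F_{\mathbf A'}=\pm F_{\mathbf A}$. After negating one form of $W'$ if necessary, Lemma 6.2(a) applies. So some signed permutation $W''$ of $W'$ equals $W+o(1)$. The tuple $W''$ fits $F_{\mathbf A}$ or $-F_{\mathbf A}$. At most points, $W''$ and $W$ have the same signs and all coordinates above $n^{-5}$ in modulus, so $W''$ fits $F_{\mathbf A}$.

Lemma 6.2(b) now gives $|w_j''-w_j|\le n^{-4}$. By property 1, no form was negated in passing from $W'$ to $W''$. After reordering the matrices of $\mathbf A'$, we therefore have $W'=W''$ and $F_{\mathbf A'}=F_{\mathbf A}$. By Lemma 6.4, Lemma 6.3 with $q=0$, and property 2, the matrices $A_j'$ and $A_j$ have the same rows.

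Each pair $\{F,-F\}$ thus arises from at most $k!\,n!^k$ tuples, and both of its members belong to $\mathcal T_B(n)$. This gives $|\mathcal T_B(n)|\ge(2/k!-o(1))\Lambda_n^k$. ∎
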